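\documentclass[12pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The Exponential Advantage of Dynamic Weighting in Multi-Task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task reinforcement learning (MTRL) trains one policy on $K$ tasks, usually by following a weighted sum of their policy gradients. Conflict-avoidant (CA) methods adapt the weights during training. Their standard guarantee is Pareto stationarity, which fixed weights also attain. In this paper, we prove that adapting the weights can save exponentially many samples, and we determine how often they must be adapted. We give a CA algorithm that, under a margin condition with parameter $\mu$, raises the success probability of every task from $\epsilon$ to $1-\epsilon$ using $\widetilde{\mathcal O}(H^4\mu^{-4}\epsilon^{-1})$ episodes per task, where $H$ is the horizon. We then construct two-step tasks satisfying this condition on which \emph{every preset schedule} of weights, batch sizes and bounded step sizes keeps the average success probability at most $1/K$ for $\exp(\Omega(1/(K\mu^2)))$ iterations. This covers all fixed preferences and all curricula, even those designed with full knowledge of the tasks. The trade-off between the two extremes is tight: for fixed $K$ and $\epsilon$, if the schedule may be revised $R$ times, the optimal number of episodes $N$ on these tasks satisfies $\log N=\Theta\big(\frac{1}{(R+1)\mu^2}+\log\frac1\mu\big)$.
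\end{abstract}

\section{Introduction}
In single-policy MTRL, one parameter $\theta$ must serve $K$ objectives $J^1(\theta),\dots,J^K(\theta)$. The simplest method fixes a preference $\lambda$ and ascends $\sum_k\lambda^kJ^k$. A common objection is that the tasks with large gradients take over the update and suppress the others. Wang, Xiao, Ban, Ji and Zou \cite{wang} answer this objection with a multi-task actor-critic (MTAC) that recomputes $\lambda$ in every iteration. They prove convergence to a Pareto stationary policy up to a function approximation error, and they report higher success rates than fixed preferences on the MT10 benchmark.

That guarantee does not explain the higher success rates, because every stationary point of a fixed weighted sum is already Pareto stationary. Moreover, large empirical studies have found that well-tuned fixed weights match dynamic ones \cite{kurin,xin}, and that random weights are competitive too \cite{lin}. A convincing case for dynamic weighting must therefore beat the best-tuned weights, including weights that follow a curriculum. This leads to the following question:

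\textit{Can dynamic weighting learn tasks that no preset choice of weights learns efficiently, and if so, how often must the weights react to the training run?}

The difficulty lies in the lower bound. A single preference can be defeated by exhibiting a region in which one task wins. A schedule, however, can abandon a task, return to it later, or alternate among tasks at any frequency, and it can use very large batches. We need an obstruction that applies to all schedules at once.

\subsection{Contributions}
\textbf{Global optimality by conflict avoidance.} We apply the CA direction to the log-odds of success. Under a margin condition, the resulting on-policy algorithm solves all tasks with polynomially many samples and never degrades an unsolved task (Theorem~\ref{thm:upper}). The tasks may have different transition kernels, and the bound has no approximation error term.

\textbf{An exponential lower bound for all preset schedules.} We give tasks that satisfy the margin condition, yet on which the $K$ success probabilities sum to at most one for exponentially long under any preset schedule (Theorem~\ref{thm:lower}). With a slightly random initialization this holds even with a perfect critic or exact gradients. With REINFORCE, the sampling noise alone is enough.

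\textbf{A tight trade-off between weight updates and samples.} We determine the logarithm of the optimal sample complexity on these tasks, up to constant factors, for every number of revisions of the schedule (Theorem~\ref{thm:trade}). Polynomial sample complexity requires $\Omega(\mu^{-2}/\log(1/\mu))$ revisions. The CA algorithm uses $\mathcal O(\mu^{-2})$.

The main technical step is the construction of a measure on the parameter space that is expanded by the stochastic update of every task, uniformly in the batch size. No weighting can then contract it.

\section{Related works}
\textbf{Conflict-avoidant methods.} The CA direction is the multiple-gradient descent direction \cite{fliege,desideri}. Its stochastic analyses bound Pareto stationarity and the distance to that direction \cite{wang,chen,xiao,huang}. FAMO \cite{famo} applies it to logarithms of losses, and our use of log-odds follows this idea.

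\textbf{Limits of fixed preferences.} Maximizers of weighted sums miss the nonconvex parts of a Pareto front \cite{vamplew,hu}. That obstruction is absent here, since all our tasks can be solved at once. For convex objectives with a common minimizer, adaptive weights improve convergence rates \cite{efroni}, but uniform weights already converge at a polynomial rate.

The closest work is that of Schaul et al.\ \cite{schaul} on ray interference. They identify the winner-take-all mechanism that we exploit, analyze equal-weight gradient flow on a $2\times2$ bandit with a shared bias, and observe exponentially long plateaus in simulations with more tasks. Our instance is a two-step variant of their bandit with a weak task cue. They do not prove a bound over choices of weights or schedules. The exponential lower bound of \cite{li} concerns softmax policy gradient on a single long-horizon task.

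\textbf{Global convergence of policy gradient.} Gradient domination of each task need not pass to their sum \cite{zeng}. Mei et al.\ \cite{mei} prove global convergence for log-linear bandits whose features preserve the reward order, and Proposition~\ref{prop:rank} uses a quantitative condition of this kind. Mousavi-Hosseini and Erdogdu \cite{mousavi} treat prompts that have a unique correct response separated by a margin. By exploring with a base policy, they obtain average-error bounds whose dependence on the margin and horizon is better than ours. Theorem~\ref{thm:upper} allows many successful trajectories and controls every task. It also uses only weighted on-policy gradients, which the comparison with preset weights requires.

\textbf{Tools from control and dynamics.} Positive divergence with respect to a density is the criterion of Rantzer \cite{rantzer}. Volume counting shows that feedback is necessary in the data-rate theorems \cite{tatikonda,nair}. That noise drives stochastic approximation away from unstable points is classical \cite{pemantle}. We also use the Kramers--Moyal expansion \cite{risken}, and we prove its convergence in our setting.

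\section{Problem formulation}
The $K$ tasks share a state space and a finite action set. Each has its own initial distribution, transition kernel and reward function. An episode $(s_1,a_1,\dots,s_H,a_H)$ of task $k$ ends with a reward $r=r_k(s_H,a_H)\in\{0,1\}$, and the time index is part of the state. The policy is log-linear:
\[
\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle,\qquad \|\phi(s,a)\|\le1 .
\]
Let $J^k(\theta)$ be the probability of success, $r=1$, and let $Q^k_\theta(s,a)$ be this probability starting from $(s,a)$. With an absorbing terminal state, this is a case of the discounted model in \cite{wang}, up to the factor $\gamma^{H-1}$.

Write $\psi_\theta=\nabla\log\pi_\theta$ and $\Psi=\sum_h\psi_\theta(s_h,a_h)$. We consider four unbiased estimators $\widehat\nabla J^k(\theta)$. The first three use $n$ independent episodes of task $k$ under $\pi_\theta$.
\begin{itemize}
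\item[(E1)] REINFORCE \cite{williams}: $\frac1n\sum_i r_i\Psi_i$.
\item[(E2)] REINFORCE with a leave-one-out baseline \cite{kool}: $\frac1{n(n-1)}\sum_{i<j}(r_i-r_j)(\Psi_i-\Psi_j)$, for $n\ge2$.
\item[(E3)] $\frac Hn\sum_iQ^k_\theta(s_i,a_i)\psi_\theta(s_i,a_i)$, where $(s_i,a_i)$ is a uniformly chosen step of episode $i$. This is the actor estimator of MTAC with a perfect critic.
\item[(E4)] The exact gradient $\nabla J^k(\theta)$.
\end{itemize}
Fix a step-size cap $\bar\beta\ge1$. The weighted update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\beta_t\sum_{k=1}^K\lambda_t^k\,\widehat\nabla J^k(\theta_t),\qquad 0\le\beta_t\le\bar\beta ,
\end{equation}
where $\lambda_t$ is a probability vector and task $k$ uses $n_t^k$ fresh episodes. Tasks of weight zero need not be sampled.

\begin{definition}
A \emph{schedule} is a sequence $(\lambda_t,\beta_t,n_t^1,\dots,n_t^K)_{t\ge0}$. It is \emph{preset} if it is chosen before $\theta_0$ and the episodes are drawn. A \emph{tuner with $R$ revisions} starts with a preset schedule and may replace its remainder at up to $R$ stopping times. All choices may be randomized and may use complete knowledge of the tasks. Revisions may use the entire past of the run.
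\end{definition}
Fixed preferences, fixed curricula, cyclic training and random weighting are all preset schedules.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $e_a$ is the $a$-th basis vector, $[K]=\{1,\dots,K\}$, and $\widetilde{\mathcal O}$ hides logarithmic factors.

\section{Main Results}
\subsection{Algorithm design}
The CA direction of the objectives $J^k$ is no longer than the shortest task gradient, so it shrinks to zero as soon as one task is solved. We instead use the log-odds $\ell^k=\log\frac{J^k}{1-J^k}$, whose gradient is
\begin{equation}\label{eq:g}
g^k=\frac{\nabla J^k}{J^k(1-J^k)}=\E[\Psi\mid r=1]-\E[\Psi\mid r=0].
\end{equation}

\begin{algorithm}[ht]
\caption{Conflict-avoidant policy gradient in log-odds (CA-LO)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0,\epsilon,\eta,n,T$
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE \textbf{\textit{Evaluation:}} Draw $n$ episodes of each task. Compute the success fraction $\widehat J^k$, the variance $\widehat V^k=\frac n{n-1}\widehat J^k(1-\widehat J^k)$, and $\widehat\nabla J^k$ by (E2).
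\STATE Call $k$ \emph{active} if $1-\widehat J^k\ge\epsilon/2$. Return $\theta_t$ if no task is active or an active task has $\widehat V^k<\epsilon/10$.
\STATE \textbf{\textit{Weight update:}} For active $k$ let $\hat g^k=\widehat\nabla J^k/\widehat V^k$. Let $\hat\lambda$ minimize $\|\sum_k\lambda^k\hat g^k\|$ over probability vectors on the active tasks.
\STATE \textbf{\textit{Option I:}} Recompute $\widehat\nabla J^k$ from $n$ fresh episodes, keeping $\widehat V^k$ and $\hat\lambda$.
\STATE \textbf{\textit{Option II:}} Keep $\widehat\nabla J^k$.
\STATE \textbf{\textit{Actor update:}} $\theta_{t+1}=\theta_t+\eta\sum_{k\text{ active}}\hat\lambda^k\,\widehat\nabla J^k/\widehat V^k$
\ENDFOR
\STATE Return $\theta_T$.
\end{algorithmic}
\end{algorithm}

Option II needs fewer samples. Option I is exactly of the form \eqref{eq:update}: the evaluation is an iteration with step size zero, and the actor update has $\beta_t\le10\eta/\epsilon$. It differs from a preset schedule only in making one revision per round.

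\subsection{Theoretical analysis}
\subsubsection{Assumptions and definitions}
\begin{assumption}[Margin]\label{ass}
There is $\mu\in(0,1]$ such that, for every $\theta$, some $u$ with $\|u\|\le1$ satisfies $\langle u,\nabla J^k(\theta)\rangle\ge\mu J^k(\theta)(1-J^k(\theta))$ for all $k$.
\end{assumption}
This allows severe conflict, since two task gradients may be nearly opposite when $\mu$ is small. It follows from a condition on the features.

\begin{proposition}\label{prop:rank}
Suppose that each task has a fixed initial state and deterministic transitions. Suppose that for every $\theta$ there is $u$ with $\|u\|\le1$ such that, for all $k$ and all states $s$ reachable in task $k$,
\[
Q^k_\theta(s,a)>Q^k_\theta(s,a')\ \Longrightarrow\ \langle u,\phi(s,a)-\phi(s,a')\rangle\ge\mu\big(Q^k_\theta(s,a)-Q^k_\theta(s,a')\big).
\]
Then Assumption~\ref{ass} holds.
\end{proposition}
The hypothesis on $u$ holds if, for each policy, one linear critic of norm at most $1/\mu$ represents every $Q^k_\theta$ on the states reachable in task $k$. It also holds if each task has a unique successful action sequence and one unit vector prefers the correct actions by margin $\mu$.

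\begin{definition}[The instance $\mathcal I$]\label{def:inst}
Let $K\ge2$ and $\mu\le1/2$. Put $\beta_\star=10^{-9}$ and $\kappa=\sqrt{\beta_\star/\bar\beta}$. The horizon is $2$ and the action set is $[K]$. A state records the task $k$ and the actions taken so far. Task $k$ succeeds if and only if $a_1=a_2=k$. In every state of task $k$,
\[
\phi(s,a)=\big(\kappa e_a,\ \mu\one\{a=k\}\big)\in\mathbb R^{K+1}.
\]
\end{definition}
The first $K$ parameters are action biases shared by all tasks. The last parameter weighs a weak cue, and increasing it solves every task. By Proposition~\ref{prop:rank} with $u=e_{K+1}$, the instance satisfies Assumption~\ref{ass}. We have not optimized any numerical constant.

\subsubsection{Convergence analysis for CA-LO}
\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds. Let $\epsilon\in(0,1/4]$ and $\delta\in(0,1)$, and suppose $J^k(\theta_0)\ge\epsilon$ for all $k$. Put $\Delta=\mu^2/(64H)$ for Option I and $\Delta=\mu/8$ for Option II. For a large universal constant $C$, choose
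\[
\eta\le\frac1{40H^2},\qquad T=\Big\lceil\frac{12\log(1/\epsilon)}{\eta\mu^2}\Big\rceil,\qquad n=\Big\lceil\frac{CH^2}{\epsilon\Delta^2}\log\frac{2KT}\delta\Big\rceil .
\]
With probability at least $1-\delta$, every update satisfies $J^k(\theta_{t+1})\ge\min\{J^k(\theta_t),1-\epsilon\}$ for all $k$, and the output satisfies $\min_kJ^k\ge1-\epsilon$.
\end{theorem}
With $\eta=1/(40H^2)$, Option II uses $\widetilde{\mathcal O}(H^4\mu^{-4}\epsilon^{-1})$ episodes per task. This is independent of the dimension and the number of states, and logarithmic in $K$.

\subsubsection{Lower bound for preset and rarely revised schedules}
\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for the update \eqref{eq:update} on $\mathcal I$, for every $\delta\in(0,1/2]$ and all integers $T,N\ge1$.
\begin{itemize}
\item[(a)] Let $\theta_0$ be uniform on $[-\sigma,\sigma]^{K+1}$ with $0<\sigma\le1$. Use any of (E1)--(E4) and any preset schedule. If
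\[
\log\frac{KT\bar\beta}{\sigma\delta}\le\frac c{K\bar\beta\mu^2},
\]
then with probability at least $1-\delta$, $\sum_kJ^k(\theta_t)\le1$ for all $t\le T$.
\item[(b)] Let $\theta_0=0$. Use (E1) or (E2) and any tuner with $R$ revisions. If
\[
(R+1)\log\frac{KN}\delta\le\frac c{K\bar\beta\mu^2},
\]
then with probability at least $1-\delta$, $\sum_kJ^k(\theta_t)\le1$ for every iterate produced within $N$ episodes.
\end{itemize}
\end{theorem}
Preset schedules thus fail even on the average success rate, which is the objective that uniform weights optimize. Since $\delta$ may be exponentially small, a union bound also rules out searching over polynomially many schedules and seeds.

\begin{corollary}\label{cor}
Let $\bar\beta=1$, $\theta_0=0$ and $\epsilon\le K^{-2}$. On $\mathcal I$, Option I with $\eta=\epsilon/160$ is a tuner with $\mathcal O(\mu^{-2}\epsilon^{-1}\log\frac1\epsilon)$ revisions. With probability at least $1-\delta$, it reaches $\min_kJ^k\ge1-\epsilon$ using $\widetilde{\mathcal O}(\mu^{-6}\epsilon^{-2})$ episodes per task.

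For $\mu=1/K$ and $\epsilon=K^{-2}$, this is polynomial in $K$. In contrast, with probability $1-e^{-\Omega(K)}$, any preset schedule using (E1) or (E2) has average success probability at most $1/K$ throughout its first $e^{\Omega(K)}$ episodes.
\end{corollary}

Gradient conflict and poor conditioning alone do not cause this gap. The supervised objective $\frac1K\sum_k\log J^k$ on $\mathcal I$ has the same task gradient directions, but it is smooth and concave, so uniform weights optimize it in polynomial time. The gap arises because the policy gradient of a task shrinks with its success probability, as observed in \cite{schaul}.

\subsubsection{Trade-off between revisions and sample complexity}
Fix (E1) or (E2) and $\theta_0=0$. Let $N^*(R)$ be the least $N$ for which some tuner with $R$ revisions reaches $\min_kJ^k\ge1-\epsilon$ on $\mathcal I$ within $N$ episodes with probability at least $1/2$.

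\begin{theorem}\label{thm:trade}
Fix $K$, $\bar\beta$ and $\epsilon\in(0,1/2)$. For all sufficiently small $\mu$ and all $R\ge0$,
\[
\log N^*(R)=\Theta\Big(\frac1{(R+1)\mu^2}+\log\frac1\mu\Big),
\]
with constants independent of $\mu$ and $R$.
\end{theorem}
The threshold for polynomial sample complexity is therefore $R=\Theta(\mu^{-2}/\log\frac1\mu)$. CA-LO comes within a logarithmic factor of it without knowing the tasks.

\section{Proof sketch (lower bound)}
Let $b\in\mathbb R^K$ be the bias logits and let $x$ be the rescaled cue parameter. Each step moves $(b,x)$ by $\mathcal O(1)$, and the success probabilities cannot sum to more than one until $x$ is of order $\mu^{-2}$.

\textbf{Step 1 (A measure that every task expands):} Put $w=(\sum_je^{b_j})^3e^{-x/4}$. While the cue is weak, the mean update $F_k$ of each task satisfies $\dv(wF_k)>0$. This inequality is linear in $F_k$, so it holds for every weighting.

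\textbf{Step 2 (Discrete stochastic updates):} We expand the image of $w$ under one update in the moments of the increment. A moment of order $m$ is an average of products that involve at most $2m$ episodes each. Cauchy's estimate then shows that the divergence term dominates, whatever the batch size.

\textbf{Step 3 (Slow progress):} It follows that the density of the iterate stays below a fixed multiple of $w$. A supermartingale confines $b$ to a box of side $\mathcal O(K\log T)$. Inside this box, the factor $e^{-x/4}$ limits the gain in $x$ to $\mathcal O(K\log T)$.

\textbf{Step 4 (Revisions):} For fixed episodes, the updates (E1) and (E2) are nonexpansive. A run from a known point can therefore be coupled with a run from a random point at inverse-polynomial distance. So Step 3 applies again after each revision, and each revision buys only $\mathcal O(K\log N)$ further progress.

\section{Conclusion}
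We proved that dynamic weighting can be exponentially more sample-efficient than every preset schedule in MTRL, and we determined how the advantage grows with the number of weight updates. The lower bound concerns the update \eqref{eq:update}, which is the form of the MTAC actor update. It does not cover momentum, state-dependent step sizes or preconditioners, entropy regularization, or off-policy data. We also do not claim that conflict avoidance is the only dynamic rule that succeeds. It remains open which of these other devices can replace feedback on the weights in general.

\appendices
\section{Notations and lemmas}\label{app:not}
This appendix concerns the instance $\mathcal I$. Put $\nu=\mu/\kappa$, so that $\nu^{-2}=\beta_\star/(\bar\beta\mu^2)$. We assume $\nu^2\le1/8$, which holds wherever the lemmas are applied. We use the coordinates
\[
z=(b,x),\qquad b=\kappa(\theta^1,\dots,\theta^K),\qquad x=\kappa\theta^{K+1}/\nu,
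\]
and write $Y=\nu^2x=\mu\theta^{K+1}$. In task $k$, both actions are drawn independently from
\[
\pi^k(a)\propto\exp\big(b_a+Y\one\{a=k\}\big).
\]
Let $p_k=\pi^k(k)$, so that $J^k=p_k^2$. Define
\[
Z=\sum_je^{b_j},\qquad q_j=e^{b_j}/Z,\qquad w=Z^3e^{-x/4},\qquad \D=\{z:|Y|\le1/4\}.
\]
On $\D$ we have $e^{|Y|}\le2$. Hence $\pi^k(j)\le2q_j$ and $p_k\le2q_k/(1+q_k)\le\sqrt{q_k}$, which gives
\begin{equation}\label{eq:fail}
\textstyle\sum_kJ^k\le1\quad\text{on }\D .
\end{equation}

When the task $k$ is fixed, write $p=p_k$, $\pi=\pi^k$ and $\chi(a)=(e_a-\pi,\ \one\{a=k\}-p)$. Then $\|\chi(a)\|_1\le3$ and $\|\chi(k)\|_1=3(1-p)$. The update \eqref{eq:update} becomes
\[
z\mapsto z+X,\qquad X=\sum_k\omega_kX^k,\qquad \omega_k=\kappa^2\beta_t\lambda_t^k,\qquad \sum_k\omega_k\le\beta_\star .
\]
Here $X^k$ is an average of \emph{terms} $v$, each depending on at most two episodes:
\begin{align*}
\text{(E1)}\quad&v=2r\chi(k),\\
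\text{(E2)}\quad&v=\tfrac12(r-r')\big(\chi(a_1)+\chi(a_2)-\chi(a_1')-\chi(a_2')\big),\\
\text{(E3)}\quad&v=2p\one\{a_1=k\}\chi(k)\ \text{ or }\ v=2r\chi(k),\\
\text{(E4)}\quad&v=2p^2\chi(k).
\end{align*}
For (E3) we condition on the choices of steps and regard them as part of the schedule. We also condition on the internal randomness of the schedule or tuner. Every term has mean
\[
F_k=2p^2(e_k-\pi,\ 1-p).
\]
The list shows that $\|X\|_1\le1/2$, that $\sum_jb_j$ never changes, and that $x$ never decreases.

\begin{lemma}[Positive divergence]\label{lem:div}
On $\D$, every task satisfies $\dv(wF_k)\ge\frac12\,w\,p_k^2(1-p_k)$.
\end{lemma}
\begin{proof}
We have $\nabla_bp=p(e_k-\pi)$, $\dv_b\pi=1-\|\pi\|^2$, $\partial_xp=\nu^2p(1-p)$ and $\nabla\log w=(3q,-\frac14)$. Therefore
\[
\frac{\dv(wF_k)}{2p^2w}=2\|e_k-\pi\|^2-(1-\|\pi\|^2)+3\langle q,e_k-\pi\rangle+(1-p)\big(\nu^2(2-3p)-\tfrac14\big).
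\]
With $q$ replaced by $\pi$, the first three terms sum to
\[
2(1-2p+\|\pi\|^2)-1+\|\pi\|^2+3(p-\|\pi\|^2)=1-p .
\]
Since $\pi=q$ at $Y=0$ and $|\partial_Y\pi(j)|\le1/4$, we have $\|q-\pi\|_\infty\le1/16$ on $\D$. Also $\|e_k-\pi\|_1=2(1-p)$, so the replacement changes the sum by at most $\frac38(1-p)$. The right side is thus at least $(1-p)(1-\frac38-\frac18-\frac14)=\frac14(1-p)$.
\end{proof}

\begin{lemma}[Confinement]\label{lem:box}
Let $\|b_0\|_\infty\le1$ and $L\ge1$. Under any tuner, with probability at least $1-(3K+T)e^{-L}$, we have $\|b_t\|_\infty\le2KL$ for every $t\le T$ such that $z_0,\dots,z_{t-1}\in\D$.
\end{lemma}
\begin{proof}
Let $z\in\D$ and $j\in[K]$. For $a\sim\pi$ we have $\E|\chi_j(a)|\le2\pi(j)\le4q_j$. Hence every term satisfies $\E|v_j|\le8q_j$; for (E4) this follows from (E1) by Jensen's inequality. Since $e^{-X_j}\le1+2|X_j|$,
\[
\E\sum_je^{-b_j-X_j}\le\sum_je^{-b_j}+16\beta_\star K/Z\le\sum_je^{-b_j}+1 .
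\]
The last step uses $\sum_jb_j\ge-K$, which gives $Z\ge K/e$.

Thus $\sum_je^{-b_{t,j}}+T-t$, stopped on leaving $\D$, is a nonnegative supermartingale that starts below $3K+T$. By the maximal inequality, it stays below $e^L$ with the stated probability. Then every $b_{t,j}\ge-L$, and $\sum_jb_{t,j}\le K$ gives $b_{t,j}\le K+KL\le2KL$.
\end{proof}

\section{Convergence analysis for CA-LO}
\subsection{Proof of Proposition~\ref{prop:rank}}
By the policy gradient theorem,
\[
\langle u,\nabla J^k\rangle=\sum_h\E\Cov_{a\sim\pi_\theta(\cdot|s_h)}\big(Q^k_\theta(s_h,a),\langle u,\phi(s_h,a)\rangle\big)\ge\mu\sum_h\E\Var_{a\sim\pi_\theta(\cdot|s_h)}Q^k_\theta(s_h,a).
\]
The inequality uses the hypothesis and $\Cov(f,g)=\frac12\E[(f(a)-f(a'))(g(a)-g(a'))]$ for independent $a,a'$.

In a deterministic task, $Q^k_\theta(s_h,a_h)=\E[r\mid a_1,\dots,a_h]$ is a martingale that runs from $J^k$ to $r$. The last sum is the total variance of its increments, so it equals $\Var r=J^k(1-J^k)$.\hfill$\square$

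\subsection{Proof of Theorem~\ref{thm:upper}}
If $J^k=1$ at one parameter, then $J^k\equiv1$ and task $k$ is never active. We ignore such tasks.

\textbf{Smoothness.} We have $\|\Psi\|\le2H$ and $-HI\preceq\nabla\Psi\preceq0$. For $i\in\{0,1\}$, the function $\log\Pr(r=i)$ has gradient $\E[\Psi\mid r=i]$ and Hessian $\Cov(\Psi\mid r=i)+\E[\nabla\Psi\mid r=i]$. This proves \eqref{eq:g}. It also shows that $\|g^k\|\le4H$, that $\ell^k$ is $5H^2$-smooth, and that $\log(1-J^k)$ is $2H$-Lipschitz.

\textbf{Estimation.} Condition on $\theta_t$, and suppose $J^k(\theta_t)\ge\epsilon$ for all $k$. Let $\xi=\Delta/(50H)$. For a batch, let $\bar\Psi_1$ and $\bar\Psi_0$ be the mean scores of its successes and failures. For $C$ large, the following hold for all tasks and both batches with probability at least $1-\delta/T$.
\begin{itemize}
\item[(i)] If $1-J^k<\epsilon/4$, the failure fraction is below $\epsilon/2$.
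\item[(ii)] Otherwise, the numbers of successes and failures are within factors $1\pm\xi$ of their means, and $\|\bar\Psi_i-\E[\Psi\mid r=i]\|\le\Delta/4$ for $i=0,1$.
\end{itemize}
The claims about counts are Chernoff bounds. Given the rewards, the $m$ scores with $r=i$ are i.i.d., and $m\ge n\epsilon/5$ when the count bounds hold. By McDiarmid's inequality, their mean has error at most $2H(1+\sqrt{2\log(1/\delta')})/\sqrt m$ with probability $1-\delta'$. This gives the remaining claim.

Assume (i) and (ii). Every active task falls under (ii), so $\widehat V^k\ge(1-\xi)^2\epsilon/8\ge\epsilon/10$. The estimator (E2) equals $\widehat V^k(\bar\Psi_1-\bar\Psi_0)$. Hence $\|\hat g^k-g^k\|\le\Delta/2$ and $\|\hat g^k\|\le4H$.

Let $\hat d=\sum_k\hat\lambda^k\hat g^k$, and write the update as $\theta_{t+1}=\theta_t+\eta d$. In Option II, $d=\hat d$. In Option I, the sample variances of the two batches have ratio within $1\pm5\xi$. So the recomputed $\widehat\nabla J^k/\widehat V^k$ is within $\Delta/2+20H\xi\le\Delta$ of $g^k$, and $\|d-\hat d\|\le2\Delta$. In both options,
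\[
\Delta\le\mu/8,\qquad\|d-\hat d\|\le\mu^2/(32H).
\]

\textbf{Active tasks.} Assumption~\ref{ass} gives $\langle u,g^k\rangle\ge\mu$. Thus $\|\hat d\|\ge7\mu/8$ and $\|d\|\le2\|\hat d\|\le8H$. Optimality of $\hat\lambda$ gives $\langle\hat g^k,\hat d\rangle\ge\|\hat d\|^2$, and so
\[
\langle g^k,d\rangle\ge\|\hat d\|^2-\tfrac\mu8\|\hat d\|-\tfrac{\mu^2}8\ge\tfrac12\|\hat d\|^2 .
\]
By smoothness,
\[
\ell^k(\theta_{t+1})-\ell^k(\theta_t)\ge\eta\|\hat d\|^2\big(\tfrac12-10H^2\eta\big)\ge\eta\mu^2/6 .
\]

\textbf{Inactive tasks.} By (i) and (ii), an inactive task has $1-J^k(\theta_t)\le0.6\epsilon$. In particular, an early return gives a correct output. An update multiplies $1-J^k$ by at most $e^{16H^2\eta}\le e^{0.4}$, so $J^k(\theta_{t+1})\ge1-\epsilon$.

\textbf{Conclusion.} Put $\ell^*=\log\frac{1-\epsilon}\epsilon$. We have shown that, for every task,
\[
\ell^k(\theta_{t+1})\ge\min\{\ell^k(\theta_t)+\eta\mu^2/6,\ \ell^*\}.
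\]
This preserves $J^k\ge\epsilon$, so by induction it holds in all rounds with probability at least $1-\delta$. Finally, $\ell^k(\theta_0)\ge-\ell^*$ and $T\eta\mu^2/6\ge2\ell^*$.\hfill$\square$

\section{Volume part: the density of the iterates}
We return to the setting of Appendix~\ref{app:not}.

\begin{lemma}[One update]\label{lem:step}
Let $P$ be the transition kernel of one update whose weights, step size and batch sizes do not depend on $z$. For every measurable $A\subseteq\D$,
\[
\int_{\mathbb R^{K+1}} w(z)P(z,A)\,dz\le\int_Aw(z)\,dz .
\]
\end{lemma}
\begin{proof}
For a multi-index $\alpha$, let $M_\alpha(z)=\E_z[X^\alpha]$. Let $\mathcal E(z)=\sum_k\omega_kp_k^2(1-p_k)$. We show that the measure on the left has density
\begin{equation}\label{eq:km}
\widetilde w=\sum_\alpha\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial^\alpha(wM_\alpha),
\end{equation}
and that $\widetilde w\le w$ on $\D$.

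\textbf{Complex estimates.} Fix any real $z$, and let $\zeta\in\mathbb C^{K+1}$ satisfy $\|\zeta-z\|_\infty\le1/8$. Each logit moves by at most $1/4$, and $e^{1/4}-1<1/3$. So every nonempty sum of exponentiated logits is multiplied by a number of modulus between $2/3$ and $4/3$. All the functions below are therefore holomorphic near this polydisc, and
\[
|w(\zeta)|\le3w(z),\qquad|\pi_\zeta(S)|\le2\pi_z(S)\quad\text{for every }S\subseteq[K].
\]
The complex weight $\pi_\zeta(a_1)\pi_\zeta(a_2)$ of an episode has modulus at most $4$ times its probability at $z$. These weights still sum to one.

Each coordinate of $\chi(a)$ is, up to sign, the probability of a set of actions. Hence $\|\chi_\zeta(a)\|_1\le2\|\chi_z(a)\|_1$. For a term $v$ with its episodes fixed, let $\bar v=\sup_\zeta\|v(\zeta)\|_1$. With $p=p_k(z)$, the four forms of $v$ give the respective bounds
\[
12r(1-p),\qquad12|r-r'|,\qquad24p(1-p)\one\{a_1=k\},\qquad48p^2(1-p)
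\]
on $\bar v$. Since $\E_z|r-r'|=2p^2(1-p^2)$, in all cases
\begin{equation}\label{eq:vbar}
\bar v\le48,\qquad\E_z\bar v\le48p^2(1-p).
\end{equation}

\textbf{Moments.} Write $X=\sum_i\gamma_iv_i$, where $\gamma_i\ge0$ and the coefficients of the terms of task $k$ sum to $\omega_k$. Let $\E_\zeta$ denote the finite sum over all episodes with their complex weights. Then $M_\alpha(\zeta)=\E_\zeta[X(\zeta)^\alpha]$ extends $M_\alpha$ holomorphically.

A product of coordinates of $m$ terms involves at most $2m$ episodes, and the weights of all other episodes sum out to one. Expanding $X$ and using \eqref{eq:vbar}, we obtain for $m\ge1$
\[
\sum_{|\alpha|=m}|M_\alpha(\zeta)|\le4^{2m}\sum_{i_1,\dots,i_m}\gamma_{i_1}\cdots\gamma_{i_m}\E_z[\bar v_{i_1}\cdots\bar v_{i_m}]\le(16\cdot48)^m\beta_\star^{m-1}\mathcal E(z).
\]
By Cauchy's formula, $|\partial^\alpha(wM_\alpha)(z)|/\alpha!$ is at most $8^{|\alpha|}$ times the average of $|wM_\alpha|$ over the torus $\{|\zeta_j-z_j|=1/8\text{ for all }j\}$. Summing inside this average gives
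\begin{equation}\label{eq:tail}
\sum_{|\alpha|=m}\frac{|\partial^\alpha(wM_\alpha)(z)|}{\alpha!}\le3\cdot6144^m\,\beta_\star^{m-1}\,w(z)\mathcal E(z).
\end{equation}
So \eqref{eq:km} converges absolutely everywhere. Its terms with $|\alpha|\ge2$ contribute at most $6\cdot6144^2\beta_\star w\mathcal E\le\frac12w\mathcal E$. The term $\alpha=0$ is $w$. The terms with $|\alpha|=1$ sum to $-\sum_k\omega_k\dv(wF_k)$, which is at most $-\frac12w\mathcal E$ on $\D$ by Lemma~\ref{lem:div}. Hence $\widetilde w\le w$ on $\D$.

\textbf{Identification of the density.} Let $\varphi(z)=e^{-\|z-y\|^2}$ with $y\in\mathbb R^{K+1}$. This function extends to an entire function, so
\[
\E_z\varphi(z+X)=\sum_\alpha M_\alpha(z)\,\partial^\alpha\varphi(z)/\alpha! .
\]
By Cauchy's estimate on the unit polydisc, one function with Gaussian decay bounds $|\partial^\alpha\varphi|/\alpha!$ for all $\alpha$. Also $\sum_\alpha|M_\alpha|\le2$, because $\|X\|_1\le1/2$. The function $w$ grows at most exponentially, and by the complex estimates so does every derivative of $wM_\alpha$.

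We may therefore integrate against $w$ term by term, integrate by parts, and sum again using \eqref{eq:tail}. This gives $\int\varphi\,d(wP)=\int\varphi\widetilde w\,dz$ for every $y$, where $wP$ is the measure on the left side of the lemma. The finite signed measure $e^{-\|z\|^2}(wP-\widetilde w\,dz)$ thus has a Laplace transform that is finite and zero on all of $\mathbb R^{K+1}$. So this measure is zero.
\end{proof}

\begin{lemma}[Slow progress]\label{lem:slow}
Let $L\ge\log(10KT)$. Suppose $z_0$ has density at most $e^{(K+1)L}$ and is supported in $\{x\le x^\circ,\ \sum_jb_j\ge-K\}$. Under any preset schedule, the probability that some $t\le T$ satisfies
\[
z_0,\dots,z_t\in\D,\qquad\|b_t\|_\infty\le3KL,\qquad x_t\ge x^\circ+70KL
\]
is at most $e^{-L}$.
\end{lemma}
\begin{proof}
On the support of $z_0$ we have $w\ge e^{-3-x^\circ/4}$. The law of $z_0$ is therefore at most $Ww\,dz$, where $W=e^{(K+1)L+3+x^\circ/4}$. By Lemma~\ref{lem:step} and induction on $t$,
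\[
\Pr(z_t\in A,\ z_0,\dots,z_t\in\D)\le W\int_Aw\,dz\quad\text{for every measurable }A.
\]
Take $A=\{\|b\|_\infty\le3KL,\ x\ge x^\circ+70KL\}$ and sum over $1\le t\le T$. The probability is at most
\[
TW\,(6KL)^K\,(Ke^{3KL})^3\cdot4e^{-(x^\circ+70KL)/4}.
\]
We have $4T\le e^L$, $6KL\le e^{2L}$, $K\le e^L$ and $e^3\le e^{2L}$. So this is at most $e^{(12K+7)L-17.5KL}$, which is at most $e^{-L}$ because $K\ge2$.
\end{proof}

\section{Lower bound and trade-off analysis}
\subsection{Proof of Theorem~\ref{thm:lower}(a)}
Put $L=\log\frac{10KT}{\kappa\sigma\delta}$. This is at most a universal multiple of $\log\frac{KT\bar\beta}{\sigma\delta}$. For $c$ small enough, the hypothesis therefore gives $75KL\le1/(8\nu^2)$. In particular, $\nu\le1/8$.

The initial point satisfies $\|b_0\|_\infty\le1$ and $|x_0|\le1/\nu\le1/(8\nu^2)$. Its density is at most $(\kappa\sigma)^{-(K+1)}\le e^{(K+1)L}$.

Suppose that $x_t\ge1/\nu+70KL$ for a first time $t\le T$. Since $x$ never decreases and gains at most $1$ per step, $z_0,\dots,z_t\in\D$. Then either the conclusion of Lemma~\ref{lem:box} fails, or the event of Lemma~\ref{lem:slow} occurs with $x^\circ=1/\nu$. This has probability at most $(3K+T+1)e^{-L}\le\delta$. Otherwise the run stays in $\D$ up to time $T$, and \eqref{eq:fail} completes the proof.\hfill$\square$

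\subsection{Proof of Theorem~\ref{thm:lower}(b)}
Put $L=3\log(10KN/\delta)$. For $c$ small enough, $(R+1)\cdot75KL\le1/(8\nu^2)$. Freeze the run before it exceeds $N$ episodes. Each iteration uses an episode, so there are at most $N$ iterations. If $N\le1/(8\nu^2)$, the run cannot leave $\D$. We may thus assume $1/\nu\le3N$.

The revisions divide the run into at most $\min\{R+1,N\}$ nonempty phases. Consider a phase that starts at $z^\circ=(b^\circ,x^\circ)$ with $0\le x^\circ\le1/(8\nu^2)$. Call it \emph{bad} if $x$ reaches $x^\circ+70KL+2$ during the phase, and $\|b\|_\infty\le2KL$ at the first such time. We claim that, given the past, the phase is bad with probability at most $(2KN+1)e^{-L}$.

\textbf{Coupling.} Let $(z_t)$ start at $z^\circ$ and follow the schedule of this phase until the budget ends. The true run agrees with it until the next revision. Let $(z_t')$ follow the same schedule from a uniform point of the cube of side $e^{-L}$ centered at $z^\circ$. Couple the episodes of the two runs maximally, one by one, until two of them differ.

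In the coordinates $\vartheta=(b,\nu x)$, the policy is log-linear with features $(e_a,\nu\one\{a=k\})$. For fixed episodes, the update is nonexpansive in $\vartheta$:
\begin{itemize}
\item For (E1), it is $\vartheta\mapsto\vartheta+\nabla f(\vartheta)$ with $f=2\sum_k\omega_k\widehat J^k\log p_k$, where the success fractions $\widehat J^k$ are fixed. The matrix $-\nabla^2\log p_k$ is a feature covariance, so $0\preceq-\nabla^2f\preceq4\beta_\star I$.
\item For (E2), the occurrences of $\pi$ and $p$ cancel in each term, so the update is a translation.
\end{itemize}
While the episodes agree, we thus have $\|\vartheta_t-\vartheta_t'\|\le Ke^{-L}$, and hence $\|z_t-z_t'\|_\infty\le3NKe^{-L}\le1$.

The score of an episode with respect to $\vartheta$ has norm at most $4$. So the two laws of an episode are within total variation distance $2Ke^{-L}$, and all episodes agree with probability at least $1-2KNe^{-L}$.

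If they agree and the phase is bad, then $(z_t')$ satisfies the event of Lemma~\ref{lem:slow}, with $T=N$ and with $x^\circ+1$ in place of $x^\circ$. Indeed, up to that time $-1\le x'_t\le x^\circ+70KL+4\le1/(4\nu^2)$, so $(z_t')$ stays in $\D$. This proves the claim.

\textbf{Combining the phases.} Except with probability
\[
\big(N(2KN+1)+3K+N\big)e^{-L}\le\delta,
\]
no phase is bad and the conclusion of Lemma~\ref{lem:box} holds with $T=N$. On this event, a phase that starts with $x\le1/(8\nu^2)$ gains less than $70KL+2\le75KL$. Otherwise, at the first time of such a gain all earlier iterates would lie in $\D$, and Lemma~\ref{lem:box} would make the phase bad.

By induction over the phases, $0\le x_t\le(R+1)\cdot75KL\le1/(8\nu^2)$ throughout. Now \eqref{eq:fail} completes the proof.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
At $\theta_0=0$ we have $J^k=K^{-2}\ge\epsilon$. The choice $\eta=\epsilon/160$ satisfies $\eta\le1/(40H^2)$ and $\beta_t\le10\eta/\epsilon\le1$. Theorem~\ref{thm:upper} then gives the first claim. For the second, apply Theorem~\ref{thm:lower}(b) for large $K$, with $R=0$, $N=\lfloor e^{cK/3}\rfloor$ and $\delta=e^{-cK/3}$.\hfill$\square$

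\subsection{Proof of Theorem~\ref{thm:trade}}
\textbf{Lower bound.} The target implies $\sum_kJ^k>1$, so the run must leave $\D$. This takes at least $1/(4\nu^2)$ iterations, and hence $\log N^*=\Omega(\log\frac1\mu)$. Theorem~\ref{thm:lower}(b) with $\delta=1/4$ gives $(R+1)\log(4KN^*)>c/(K\bar\beta\mu^2)$. For small $\mu$ we have $N^*\ge4K$, and the two bounds give the claim.

\textbf{Upper bound.} Choose $Y^*>0$ such that $\min_kJ^k\ge1-\epsilon$ whenever $\|b\|\le1$ and $Y\ge Y^*$. Let $U=\{b:\sum_jb_j=0\}$. Let $f_k(b,Y)=2p_k^2(e_k-\pi^k)\in U$ be the $b$-part of $F_k$. There are constants $\rho\in(0,1]$ and $B$, independent of $\mu$, such that the following hold on the compact set $\{b\in U,\ \|b\|\le1,\ 0\le Y\le Y^*\}$.
\begin{itemize}
\item[(i)] $p_k^2(1-p_k)\ge\rho$ for all $k$.
\item[(ii)] $\|\frac1K\sum_kf_k\|\le B\|b\|$. Indeed, the sum is smooth and vanishes at $b=0$ by symmetry.
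\item[(iii)] The convex hull of $f_1,\dots,f_K$ contains the ball of radius $\rho$ about $0$ in $U$. Indeed, for a unit vector $h\in U$ and $k\in\arg\max_jh_j$, we have $\langle h,f_k\rangle>0$. By compactness, $\max_k\langle h,f_k\rangle$ is bounded away from zero, and the claim follows by separation.
\end{itemize}
Take $\beta_t=\bar\beta$, so that $\sum_k\omega_k=\beta_\star$, and put
\[
T=\Big\lceil\frac{Y^*}{\beta_\star\rho\nu^2}\Big\rceil,\qquad T_0=\Big\lceil\frac T{R+1}\Big\rceil,\qquad\xi=\beta_\star\rho\,(B+2)^{-T_0}.
\]
With $n$ episodes per task, $X$ has conditional variance $\mathcal O(1/n)$, since each $X^k$ is a sample mean or a second-order U-statistic of bounded terms. By Chebyshev's inequality, some $n=\mathcal O(T/\xi^2)$ puts all $T$ increments within $\xi$ of their conditional means with probability at least $1/2$. Assume this event.

Divide the run into at most $R+1$ blocks of at most $T_0$ iterations, and revise at the start of each block after the first. If a block starts with $\|b\|\le\beta_\star\rho$ and $Y\le Y^*$, then (iii) provides $\lambda$ with $\beta_\star\sum_k\lambda^kf_k=-b$. The tuner uses this $\lambda$ once and uniform weights for the rest of the block.

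After the first step, $\|b\|\le\xi$. By (ii), while $Y\le Y^*$, each later step satisfies $\|b_{t+1}\|\le(1+B)\|b_t\|+\xi$. So $\|b\|\le(B+2)^{T_0}\xi=\beta_\star\rho$ throughout the block, and the argument repeats in the next block.

By (i), each step raises $x$ by at least $2\beta_\star\rho-\xi\ge\beta_\star\rho$. Thus $Y$ reaches $Y^*$ within $T$ iterations, with $\|b\|\le1$. The run uses $N=KTn$ episodes, and
\[
\log N=\mathcal O(T_0+\log T)=\mathcal O\Big(\frac1{(R+1)\mu^2}+\log\frac1\mu\Big).
\]
This proves the theorem.\hfill$\square$

\end{document}
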